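\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\setlist*[enumerate]{label=(\roman*)}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pc}{\mathsf{P}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\step}[1]{\par\medskip\noindent\textit{#1}\enspace}

\title{The Exact Order of Predictive Collapse\\ under Real-Valued Moment Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
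Real-valued moment restrictions can usually be imposed on a sample only up to a tolerance. We condition $n$ independent draws from $k$ cells on $d$ empirical moments, with tolerance $\eta$, and compare a block of $m$ draws with independent sampling from the Kullback--Leibler projection. For generic charts we determine the order of the total variation distance, with matching upper and lower bounds, for all $2\le m\le n$ and all vanishing tolerances at which the distance can tend to zero. The usual condition $n\eta\to\infty$ is replaced by $n^{k-1}\eta^d\to\infty$, which is necessary and sufficient. The rate contains a lattice-point discrepancy term, and the mixing law passes at an explicit tolerance from a Gaussian limit to a single empirical type. A deterministic bound covers every chart.
\end{abstract}

\section{Introduction}\label{sec:intro}

A finite sample can seldom reproduce a real-valued moment exactly. Prediction by moment conditioning therefore involves a tolerance, and the choice matters in both directions. A wide tolerance lets the moments drift from their target, while a narrow one may leave few admissible samples or none.

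\citet{PZa} study this construction on a partition into $k$ cells, which they call a chart. They condition $n$ independent labels on the event that $d$ empirical moments lie within $\eta$ of a target. Let $\Delta_{n,m}$ be the total variation distance between the law of $m$ of these labels and the $m$-fold product of the information projection. For $\eta=0$ on a rational chart, their Theorem~3 gives $\Delta_{n,m}\le C\{m(\log n)^{3/2}n^{-1/2}+m^2/n\}$. Their Theorem~4, designed for generic real-valued cell moments, gives
\begin{equation}\label{eq:old}
\Delta_{n,m}\le C\Bigl(m\eta+m\sqrt{\frac{\log n}{n}}+\frac{m^2}{n}\Bigr)
\qquad\text{if }\eta\to0,\ n\eta\to\infty .
\end{equation}
We ask what the true order of $\Delta_{n,m}$ is, and how small $\eta$ may be.

Theorem~\ref{thm:main} answers both questions for generic charts, meaning that the chart is drawn from an arbitrary absolutely continuous law and orders are understood in probability. Put $s=k-1-d$ and
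\begin{equation}\label{eq:N}
N_n=n^{s/2}\min\{(n\eta)^d,(n\eta)^{(d-1)/2}\},\qquad
\Psi(N)=\begin{cases}N^{-1/s},&N\le1,\\ N^{-(d+1)/(2d)},&N\ge1.\end{cases}
\end{equation}
When $N_n$ is large, it is the order of the number of types that share the conditional mass. We prove that, whenever $\eta\to0$ and $n^{k-1}\eta^d\to\infty$, the distance $\Delta_{n,m}$ has exact order
\begin{equation}\label{eq:rate}
r_{n,m}=\min\Bigl\{1,\ \frac mn+\sqrt m\,\eta+\sqrt{\frac mn}\,\Psi(N_n)\Bigr\},
\end{equation}
simultaneously for all $2\le m\le n$. If $n^{k-1}\eta^d$ stays bounded, collapse fails already for $m=2$.

Two further results accompany this one. Theorem~\ref{thm:all} is deterministic and sharpens both bounds of \citet{PZa} on every chart. For almost every matrix of cell moments it also reaches the critical tolerance up to a logarithm, for all baselines and targets. Theorem~\ref{thm:mix} extends their Gaussian limit for the mixing law to windows, a case they leave open. For generic charts and $\eta=o(n^{-1/2})$, that limit holds exactly when $N_n\to\infty$.

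The subject goes back to \citet{VCC} and \citet{Csiszar}. Csisz\'ar's entropy inequality, combined with type counting, already replaces $m$ by $\sqrt m$ in the first two terms of \eqref{eq:old}. \citet{DZ} treat growing blocks under fixed convex constraints. \citet{DF88} obtain the sharp rate $m/n$ for one exactly observed sum under density or lattice assumptions. \citet{CG} show that a tolerance $C/n$ suffices for one moment and fixed blocks, and ask whether this is optimal. \citet{PZb} prove \eqref{eq:old} for polyhedral windows. In a quantum analogue, \citet{LH} show that a tolerance of order $1/n$ suffices and that, for regular moment constraints, approximation by the window minimizer holds exactly when $m=o(n)$. The first two terms of \eqref{eq:rate} are thus familiar in kind. To our knowledge the third term, the two-sided estimate and the thresholds below $1/n$ are new.

The arithmetic part of the argument has its own sources. Diophantine conditions govern error terms in the local and central limit theorems of \citet{Breuillard} and \citet{Bobkov}. Drawing the atoms at random, and reading resonant frequencies as short vectors of a lattice, follows \citet{DFayad} and \citet{DFernando}. The exponent $(d+1)/(2d)$ is the one found by \citet{DFayad} for the relative discrepancy of toral translations in strictly convex bodies.

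Section~\ref{sec:setup} fixes coordinates and defines generic charts. Section~\ref{sec:main} reduces prediction to two moments of the mixing law and proves the theorems. Section~\ref{sec:poly} works out polynomial tolerances, and \S\,\ref{sec:disc} concludes. The lemmas are proved in the Appendix.

\section{The Conditioned Ensemble on a Chart}\label{sec:setup}

\subsection{Finite-Partition Setup}

Fix $d\ge1$ and $k\ge d+2$, so that $s\ge1$. A \emph{chart} is a triple $(q,A,\alpha)$. Here $q$ is a strictly positive probability vector on $k$ cells, $A=[h_1\cdots h_k]$ is the $d\times k$ matrix of cell moments, and $\alpha$ is interior to the convex hull of the $h_j$ in $\R^d$. This is moment adequacy in the sense of \citet{PZa}. The information projection $p^*$ is determined by $p_j^*\propto q_j\exp(\lambda^\top h_j)$ and $Ap^*=\alpha$.

Let $Z_1,\dots,Z_n$ be independent with law $q$, let $\widehat p$ be their type, and let $E_n$ be the set of types with $|A\widehat p-\alpha|\le\eta$. Norms are Euclidean, and $\eta$ may depend on $n$. When $E_n\ne\varnothing$, write $\E$ for expectation given $\widehat p\in E_n$ and $\mu_{n,m}$ for the conditional law of $(Z_1,\dots,Z_m)$. The distance
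\[
\Delta_{n,m}=\|\mu_{n,m}-(p^*)^{\otimes m}\|_{\TV}\in[0,1]
\]
is nondecreasing in $m$. Positive constants $c,C$ may change from line to line. They depend on the chart, locally uniformly, and never on $n$, $m$ or $\eta$. Throughout, $n$ is large enough in terms of the chart.

\subsection{Lattice Coordinates and Curvature}

Put $\rho=n\eta$ and $x=n(\widehat p-p^*)$. The coordinates of $x$ sum to zero, so we identify $x$ with its first $k-1$ coordinates $(x',x'')\in\R^d\times\R^s$. It then lies in the shifted lattice $\Gamma_n=\Z^{k-1}-(np^*_j)_{j<k}$. Label the cells so that $B=[h_1-h_k,\dots,h_d-h_k]$ is invertible, and define $\Theta\in\R^{d\times s}$ by $B\Theta=[h_{d+1}-h_k,\dots,h_{k-1}-h_k]$. Then
\[
Ax=B(x'+\Theta x''),\qquad |x|\asymp|x''|+|Ax|.
\]
Call $x\in\Gamma_n$ \emph{feasible} if $|Ax|\le\rho$.

Let $M(x)$ be the multinomial$(n,p^*)$ probability of the counts $np^*+x$, with $M(x)=0$ if a count is negative. Tilting from $q$ to $p^*$ shows that the conditional law of $x$, the \emph{mixing law}, is
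\begin{equation}\label{eq:nu}
\nu_n(x)\propto M(x)\,w(Ax),\qquad w(y)=e^{-\lambda^\top y}\mathbf 1\{|y|\le\rho\}.
\end{equation}
Given $x$, the block is a sample without replacement from the counts $np^*+x$.

With $M_0=(2\pi n)^{-(k-1)/2}(\prod_jp_j^*)^{-1/2}$, Stirling's formula gives
\begin{equation}\label{eq:stirling}
\log\frac{M(x)}{M_0}=-\frac1{2n}\sum_{j=1}^k\frac{x_j^2}{p_j^*}
+O\Bigl(\frac{1+|x|}n+\frac{|x|^3}{n^2}\Bigr),\qquad |x|\le cn .
\end{equation}
For larger $x$, the method of types and Pinsker's inequality give $M(x)\le e^{-|x|^2/(2n)}$. Hence
\begin{equation}\label{eq:upper}
M(x)\le CM_0\,e^{-c|x|^2/n}\qquad(x\in\Gamma_n).
\end{equation}
For $u\in\R^s$, let $Vu\in\R^k$ be the vector with sum zero, $AVu=0$ and $(Vu)''=u$. The reduced Hessian in these coordinates is $H=V^\top\diag(1/p^*)V$, and $\sum_jx_j^2/p_j^*=x''^\top Hx''+O(|x||Ax|)$. Let $\varphi_H$ be the centred normal density with precision $H$. By \eqref{eq:stirling}, \eqref{eq:upper} and $|e^a-e^b|\le|a-b|\max(e^a,e^b)$, for $\rho\le\sqrt n$ and feasible $x$,
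\begin{equation}\label{eq:gauss}
\Bigl|\frac{M(x)}{M_0}-\frac{\varphi_H(x''/\sqrt n)}{\varphi_H(0)}\Bigr|
\le C\,\frac{1+\rho}{\sqrt n}\,e^{-c|x|^2/n}.
\end{equation}

For $\rho>0$, the arithmetic of the chart enters through
\[
\delta(L)=\min\bigl(\{1\}\cup\{\dist(\Theta^\top a,\Z^s):a\in\Z^d,\ 0<|a|\le L\}\bigr),
\]
\[
R_n=1/\delta(C_0/\rho),\qquad \sigma_n=\sqrt n+\rho+R_n,
\]
where $C_0=k\|B\|_{\mathrm{op}}$. On every chart, $R_n=1$ when $n\eta>C_0$.

\subsection{Generic Charts}\label{sec:generic}

\begin{definition}[Generic chart]
A \emph{generic chart} is a random chart $(q,A,\alpha)$ whose law $\Pc$ is absolutely continuous and does not depend on $n$. We write $X_n\asymp_\Pc Y_n$ if $X_n/Y_n$ and $Y_n/X_n$ are both $O_\Pc(1)$.
\end{definition}

The law $\Pc$ only measures exceptional sets of charts. The quantities $\nu_n$ and $\Delta_{n,m}$ are computed with the chart held fixed.

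Off the null set where $\det B=0$ or $\lambda=0$, the variables $(p^*,\lambda,\Theta,B^{-1},h_k)$ are smooth coordinates on charts, and countably many compact coordinate boxes cover their range. By absolute continuity, it suffices to prove statements in probability when $\Pc$ is uniform on one such box. We assume this in all proofs. The coordinates are then independent, the constants are uniform, and the following facts hold.

\begin{enumerate}[label=(G\arabic*)]
\item Write $np_j^*=n\bar p_j+\omega_j$ for $j<k$, with $n\bar p_j\in\Z$ and $\omega_j\in[0,1)$. Discard the values of $\bar p$ adjacent to the boundary of the box, which have probability $O(1/n)$. Then $\omega$ is uniform given $\bar p$ and the other coordinates, and $\Gamma_n=\Z^{k-1}-\omega$. So, for a Borel set $U\subset\R^s$, the $\omega$-average number of feasible $x$ with $x''\in U$ is at most $C\rho^d\vol(U)$.
\item For nonzero $a\in\Z^d$ and $\gamma\in\Z^s$, the variables $\Theta^\top a$ modulo $\Z^s$ and $\Theta\gamma$ modulo $\Z^d$ have densities at most $C$. Indeed, $\Theta$ modulo integers has a bounded density, and both maps are surjective homomorphisms of tori.
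\item For a unit vector $e$, the vector $B^{-\top}e$ has density at most $C$, supported in $\{c\le|t|\le C\}$. Scaling and summing over $a$ shows that the $\Pc$-mean of $\sum_{a\ne0}\Phi(B^{-\top}a)$ is at most $C\int\Phi$ for every $\Phi\ge0$.
\end{enumerate}
When averaging over $\omega$ we compute $H$ from $\bar p$. This changes $H$ by $O(1/n)$, preserves \eqref{eq:gauss}, and makes $H$ free of $\omega$.

By (G2) and a union bound, $\Pc\{\delta(L)\le t\}\le CL^dt^s$ for $t<1$. Hence
\begin{equation}\label{eq:R}
R_n=O_\Pc(1+\rho^{-d/s}),\qquad \rho^{-d/s}=n\,(n^{k-1}\eta^d)^{-1/s}.
\end{equation}
Note that $\rho^{-d/s}=\sqrt n\,\Psi(N_n)$ if $N_n\le1$, and $\rho^{-d/s}\le\sqrt n$ if $N_n\ge1$.

\section{Predictive Concentration}\label{sec:main}

\subsection{Reduction to Two Moments}

The block law responds to first order to the mean of the mixing law, and only to second order to its spread. Put $b_n=|\E x|$ and $v_n=n+\E|x|^2$.

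\begin{lemma}[Two-moment transfer]\label{lem:transfer}
If $E_n\ne\varnothing$, then for $1\le m\le n$,
\[
c\,\frac{\sqrt m\,b_n}{n}-C\,\frac{mv_n}{n^2}\ \le\ \Delta_{n,m}\ \le\ C\,\frac{\sqrt m\,b_n}{n}+C\,\frac{mv_n}{n^2}.
\]
\end{lemma}

A narrow window also forces negative correlation between labels, whatever the arithmetic of the chart.

\begin{lemma}[Residual dependence]\label{lem:residual}
If $E_n\ne\varnothing$ and $\eta\le cn^{-1/2}$, then $\Delta_{n,m}\ge cm/n$ for $2\le m\le n$.
\end{lemma}

Both lemmas are proved in the Appendix, \S\,\ref{app:transfer}.

\subsection{Localization}

The first localization estimate holds on every chart. It compares numbers of lattice points in nested cylinders, and so avoids the logarithm produced by counting all types.

\begin{lemma}[Spread of the mixing law]\label{lem:spread}
Let $\rho>0$ and $\sigma_n\le cn$. For a suitable constant $C_1$, put $W_n=\sum_{x\in\Gamma_n,\,|x|\le C_1\sigma_n}w(Ax)$.
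\begin{enumerate}
\item $W_n>0$, and $\sum_{x\in\Gamma_n}e^{-\theta|x|^2/n}w(Ax)\le C_\theta W_n$ for each $\theta>0$.
\item $E_n\ne\varnothing$ and $v_n\le C\sigma_n^2$.
\item If $\lambda\ne0$, $\eta\to0$ and $\rho\to\infty$, then $b_n\ge c\rho$ eventually.
\end{enumerate}
\end{lemma}

The mean is more delicate. When many types share the mass, their tangential displacements almost cancel, and the size of the remainder is set by the curvature of the window. When $N_n$ is small there is no cancellation.

\begin{lemma}[Dense regime]\label{lem:dense}
On a generic chart, let $\eta=o(n^{-1/2})$ and $\liminf N_n>0$. There are variables $D_n\asymp_\Pc1$ such that
\[
|\E x''|=\sqrt n\,N_n^{-(d+1)/(2d)}D_n+O_\Pc(1+\rho).
\]
\end{lemma}

\begin{lemma}[Sparse regime]\label{lem:sparse}
On a generic chart, let $N_n\to0$ and $n^{k-1}\eta^d\to\infty$. Then $\max_x\nu_n(x)\to1$ in probability, and $b_n\asymp_\Pc\sqrt n\,N_n^{-1/s}$.
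\end{lemma}

The proofs occupy the Appendix, \S\S\,\ref{app:spread}--\ref{app:aux}.

\subsection{Main Results}

We begin with what holds on each individual chart.

\begin{theorem}[Collapse on every chart]\label{thm:all}
Fix a chart.
\begin{enumerate}
\item If $0<\eta\le c$ and $R_n\le cn$, then $E_n\ne\varnothing$ and
\[
\Delta_{n,m}\le C\sqrt m\,\bigl(\eta+n^{-1/2}+R_n/n\bigr),\qquad 1\le m\le n .
\]
In particular, $\Delta_{n,m}\le C\sqrt m\,(\eta+n^{-1/2})$ when $C_0/n<\eta\le c$.
\item If $\eta=0$, $E_n\ne\varnothing$ and $\Theta$ is rational, then $cm/n\le\Delta_{n,m}\le Cm/n$ for $2\le m\le n$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), Lemmas~\ref{lem:transfer} and~\ref{lem:spread}(ii) give $\Delta_{n,m}\le C(t+t^2)$ with $t=\sqrt m\,\sigma_n/n$. Since $\Delta_{n,m}\le1$, the term $t^2$ can be dropped.

For (ii), the vectors $x''$ with $x$ feasible form a coset of a fixed full-rank lattice in $\R^s$. With $u=x''/\sqrt n$, Riemann sums of mesh $O(n^{-1/2})$ give $\sum\varphi_H(u)\asymp n^{s/2}$ and $|\sum u\varphi_H(u)|\le Cn^{(s-1)/2}$. By \eqref{eq:gauss}, $b_n\le C$ and $v_n\le Cn$. Apply Lemmas~\ref{lem:transfer} and~\ref{lem:residual}.
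\end{proof}

Part (ii) covers the lattice-regular case of \citet{PZa}. It is the rate of \citet{DF88} for several moments, and is included for comparison.

\begin{corollary}[All baselines and targets]\label{cor:ae}
For Lebesgue-almost every $A$, and every chart $(q,A,\alpha)$, the condition $n^{k-1}\eta^d\ge C(\log n)^2$ with $\eta\le c$ implies $E_n\ne\varnothing$ and
\[
\Delta_{n,m}\le C\sqrt m\,\Bigl[\eta+n^{-1/2}+\Bigl\{\frac{(\log n)^2}{n^{k-1}\eta^d}\Bigr\}^{1/s}\Bigr].
\]
The logarithms may be omitted if $\Theta$ is badly approximable, that is, if $\delta(L)\ge cL^{-d/s}$ for $L\ge1$.
\end{corollary}

\begin{proof}
The series $\sum_{a\ne0}|a|^{-d}(\log2|a|)^{-2}$ converges. By (G2) and the Borel--Cantelli lemma, almost every $\Theta$ satisfies $\delta(L)\ge cL^{-d/s}(\log2L)^{-2/s}$ for $L\ge1$. Insert this in Theorem~\ref{thm:all}(i), noting that $1/\rho\le n^{s/d}$.
\end{proof}

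\begin{theorem}[Exact order of collapse]\label{thm:main}
Let the chart be generic and let $\eta\to0$.
\begin{enumerate}
\item Suppose $n^{k-1}\eta^d\to\infty$, and define $r_{n,m}$ by \eqref{eq:rate}. For every $\varepsilon>0$ there is $K<\infty$ such that, for all large $n$,
\[
\Pc\bigl(E_n\ne\varnothing\ \text{and}\ K^{-1}r_{n,m}\le\Delta_{n,m}\le Kr_{n,m}\ \text{for all }2\le m\le n\bigr)\ge1-\varepsilon .
\]
\item If $n^{k-1}\eta^d$ is bounded, then $\lim_{t\downarrow0}\limsup_n\Pc(E_n\ne\varnothing,\ \Delta_{n,2}\le t)=0$. If it tends to zero, then $\Pc(E_n=\varnothing)\to1$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), it suffices to argue along subsequences on which $\rho$, $\rho/\sqrt n$ and $N_n$ have limits in $[0,\infty]$. Put $\beta_n=\rho+\sqrt n\,\Psi(N_n)$. By \eqref{eq:R}, $\beta_n=o(n)$ and $\sigma_n=O_\Pc(\sqrt n+\beta_n)$. Lemma~\ref{lem:spread}(ii) therefore gives $\Pc(E_n\ne\varnothing)\to1$ and the first half of
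\begin{equation}\label{eq:moments}
v_n=O_\Pc(n+\beta_n^2),\qquad 1+b_n\asymp_\Pc1+\beta_n .
\end{equation}

For the second half, note that $|\E x''|\le b_n\le C(|\E x''|+\rho)$. Also $1+\rho\le C(1+b_n)$, by Lemma~\ref{lem:spread}(iii) if $\rho\to\infty$ and trivially otherwise. There are three cases. If $\lim\rho/\sqrt n>0$, then $\beta_n\asymp\rho$ and $b_n\le v_n^{1/2}=O_\Pc(\rho)$. If $\rho=o(\sqrt n)$ and $\lim N_n>0$, Lemma~\ref{lem:dense} gives both $b_n=O_\Pc(1+\beta_n)$ and $\sqrt n\,\Psi(N_n)=O_\Pc(1+b_n)$. If $N_n\to0$, then $\rho\to0$ and Lemma~\ref{lem:sparse} applies. This proves \eqref{eq:moments}.

Put $t_m=\sqrt m\,\beta_n/n$, so that $r_{n,m}=\min(1,m/n+t_m)$. By \eqref{eq:moments} and Lemma~\ref{lem:transfer}, on an event of probability at least $1-\varepsilon$ and for all $m$,
\[
ct_m-C(t_m^2+m/n)\le\Delta_{n,m}\le C(t_m+t_m^2+m/n).
\]
The constants now depend also on $\varepsilon$ and the subsequence. The upper bound follows because $\Delta_{n,m}\le1$.

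For the lower bound let $m\ge2$. If $\rho=o(\sqrt n)$, then $m/n\le C\Delta_{n,m}$ by Lemma~\ref{lem:residual}; otherwise $m/n\le Ct_m^2$. In both cases
\[
t_m+m/n\le C(\Delta_{n,m}+t_m^2).
\]
This gives the claim whenever $t_m\le c_1$, for a small constant $c_1$. If $t_m>c_1$, then since $t_2\to0$ there is $2\le m'<m$ with $c_1/2\le t_{m'}\le c_1$, and $\Delta_{n,m}\ge\Delta_{n,m'}\ge c$.

For (ii), (G1) shows that a feasible point with $|x''|\le\theta n$ exists with probability at most $C\theta^sn^{k-1}\eta^d+o(1)$. Every type has $|x''|\le2n$, which proves the second statement. The bounded statistic $\sum_j(\mathbf 1\{Z_1=j\}-p_j^*)(\mathbf 1\{Z_2=j\}-p_j^*)$ has mean zero under $(p^*)^{\otimes2}$ and mean $\E|x|^2/n^2+O(1/n)$ under $\mu_{n,2}$. Hence $\Delta_{n,2}\le t$ forces a feasible point with $|x|\le C(t+1/n)^{1/2}n$, which proves the first.
\end{proof}

\begin{corollary}[Largest collapsing block]\label{cor:iff}
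On a generic chart, let $\eta\to0$ and $2\le m=m_n\le n$. Then $\Pc(E_n\ne\varnothing)\to1$ and $\Delta_{n,m}\to0$ in probability if and only if
\[
m=o\bigl(\min\{n,\ \eta^{-2},\ (n^{k-1}\eta^d)^{2/s}\}\bigr).
\]
\end{corollary}

\begin{proof}
Either statement forces $n^{k-1}\eta^d\to\infty$, the first by Theorem~\ref{thm:main}(ii) along subsequences. The displayed condition is then equivalent to $r_{n,m}\to0$.
\end{proof}

\begin{theorem}[Gaussian localization and its breakdown]\label{thm:mix}
On a generic chart, let $\eta=o(n^{-1/2})$ and $n^{k-1}\eta^d\to\infty$.
\begin{enumerate}
\item If $N_n\to\infty$, the conditional law of $x''/\sqrt n$ converges weakly, in probability, to $\mathcal N(0,H^{-1})$. Moreover, for fixed $L$ and uniformly over feasible $x$ with $|x|\le L\sqrt n$,
\[
\nu_n(x)=\{1+o_\Pc(1)\}\,|\det B|\;n^{-s/2}\varphi_H(x''/\sqrt n)\;\frac{w(Ax)}{\int w}.
\]
\item If $N_n\asymp1$, then $\max_x\nu_n(x)\asymp_\Pc1$.
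\item If $N_n\to0$, then $\max_x\nu_n(x)\to1$ in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is proved together with Lemma~\ref{lem:dense} in \S\,\ref{app:dense}, and (iii) is contained in Lemma~\ref{lem:sparse}. In (ii), $v_n=O_\Pc(n)$ by \eqref{eq:R} and Lemma~\ref{lem:spread}. So, for large $L$ and with probability close to one, half of the mass lies in $\{|x''|\le L\sqrt n\}$. By (G1), this set contains $O_\Pc(1)$ feasible points.
\end{proof}

\section{Polynomial Tolerances}\label{sec:poly}

Take $\eta=n^{-\gamma}$, and suppose $s\ge2$ or $d=1$. Besides $\gamma=1$, the critical exponents are
\[
\gamma_1=1+\frac s{2d}-\frac1{d+1},\qquad \gamma_2=1+\frac s{2d},\qquad \gamma_3=1+\frac sd .
\]
Theorem~\ref{thm:main} and Corollary~\ref{cor:iff} give the following.
\begin{center}
\begin{tabular}{lll}
\toprule
Range & Order of $\Delta_{n,m}$, fixed $m\ge2$ & Collapse exactly when\\
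\midrule
$0<\gamma\le1$ & $n^{-\gamma}$ & $m=o(n^{\min(1,2\gamma)})$\\
$1\le\gamma\le\gamma_1$ & $n^{-1}$ & $m=o(n)$\\
$\gamma_1\le\gamma\le\gamma_2$ & $n^{-1/2-(d+1)(\gamma_2-\gamma)/2}$ & $m=o(n)$\\
$\gamma_2\le\gamma<\gamma_3$ & $n^{-d(\gamma_3-\gamma)/s}$ & $m=o(n^{2d(\gamma_3-\gamma)/s})$\\
$\gamma>\gamma_3$ & empty event & never\\
\bottomrule
\end{tabular}
\end{center}
The Gaussian limit is lost at $\gamma_2$, but collapse survives until $\gamma_3$. In between, the block is essentially a sample from one urn.

\begin{remark}[Choice of tolerance]
The rate $m/n$ holds for all block sizes precisely when $n^{-\gamma_1}\lesssim\eta\lesssim n^{-1}$. Every such tolerance is excluded by the condition $n\eta\to\infty$. For three cells and one moment, \eqref{eq:rate} is of order $\min[1,\ m/n+\sqrt m\,\{\eta+(n^2\eta)^{-1}\}]$, and the optimal range shrinks to $\eta\asymp1/n$. If $s=1<d$, the range is empty and no tolerance attains the lattice rate for fixed blocks.
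\end{remark}

\section{Discussion}\label{sec:disc}

The three terms of \eqref{eq:rate} have separate causes. The first is the dependence created by fixing a sum. The second is the drift of the moments to the edge of the window. The third measures how unevenly the feasible types surround the projection. Under exact conditioning on a rational chart it is absent, because the feasible types form a lattice.

Two limitations should be kept in view. Theorems~\ref{thm:main} and~\ref{thm:mix} hold in probability over charts, and the exceptional set may move with $n$. For a prescribed chart one has Theorem~\ref{thm:all} and Lemma~\ref{lem:residual}. In addition, $k$ and $d$ are fixed, and no uniformity under refinement is claimed.

\appendix
\setcounter{lemma}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\thelemma}{A\arabic{lemma}}
\renewcommand{\theequation}{A\arabic{equation}}
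\bigskip
\begin{center}{\large\bfseries Appendix}\end{center}

\section{Proofs of Lemmas~\ref{lem:transfer} and~\ref{lem:residual} (Reduction to Two Moments)}\label{app:transfer}

\subsection{Proof of Lemma~\ref{lem:transfer}}

For any urn of $n$ balls in $k$ colours, the laws of $m$ draws with and without replacement differ by at most $km/n$ in total variation \citep[Theorem~4]{DF80}. Since $v_n\ge n$, we may replace $\mu_{n,m}$ by $\E\,\widehat p^{\,\otimes m}$.

Put $f_x(j)=x_j/(np_j^*)$, which has mean zero under $p^*$, and $t=m\sum_jp_j^*f_x(j)^2\le Cm|x|^2/n^2$. The density of $\widehat p^{\,\otimes m}$ with respect to $(p^*)^{\otimes m}$ is
\[
\prod_{i\le m}\{1+f_x(Z_i)\}=1+\sum_{i\le m}f_x(Z_i)+T_x .
\]
Take norms under $(p^*)^{\otimes m}$. If $t\le1$, orthogonality gives $\|T_x\|_2^2=(1+t/m)^m-1-t\le t^2$. If $t>1$, then $\|T_x\|_1\le2+\sqrt t\le3t$. Averaging over $x$ yields
\[
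\bigl|\Delta_{n,m}-\tfrac12\|F\|_1\bigr|\le Cmv_n/n^2,\qquad F=\sum_{i\le m}f_{\E x}(Z_i).
\]
Now $\|F\|_2\asymp\sqrt m\,b_n/n$. Also $\|F\|_4\le C\|F\|_2$, because the summands are independent and centred and norms on functions of $k$ cells are equivalent. H\"older's inequality $\|F\|_2^3\le\|F\|_1\|F\|_4^2$ gives $\|F\|_1\asymp\|F\|_2$.\qed

\subsection{Proof of Lemma~\ref{lem:residual}}

We use a Cauchy estimate for elementary symmetric polynomials of a nearly centred vector; estimates of this kind are used for upper bounds by \citet{HNW}.

Let $f(j)$ be the first coordinate of $h_j-\alpha$, rescaled so that $\max_j|f(j)|=1$. Under $p^*$ it has mean zero and variance $\varsigma\in(0,1]$. If $\E f(Z_1)^2<\varsigma/2$, then $\Delta_{n,m}\ge\varsigma/2$ and we are done. Assume the contrary. Choose the constant in the hypothesis so that $\{\sum_{i\le n}f(Z_i)\}^2\le\varsigma n/4$ on the conditioning event.

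Let $e_j$ be the $j$th elementary symmetric polynomial of $f(Z_1),\dots,f(Z_n)$. Then $\E e_2\le-\varsigma n/8$. For complex $z$ we have $|1+zf|^2\le\exp(2f\operatorname{Re}z+|z|^2)$, so $|\prod_{i\le n}\{1+zf(Z_i)\}|\le3$ on $|z|=n^{-1/2}$. Cauchy's estimate gives $|e_j|\le3n^{j/2}$.

For $0<\tau\le1/2$ put $\Phi=\operatorname{Re}\prod_{i\le m}\{1+\mathrm i\tau f(Z_i)/\sqrt m\}$. Then $|\Phi|\le2$, and $\Phi$ has mean one under $(p^*)^{\otimes m}$. By exchangeability and $\binom mj/\binom nj\le(m/n)^j$,
\[
\E\Phi=\operatorname{Re}\sum_{j=0}^m\Bigl(\frac{\mathrm i\tau}{\sqrt m}\Bigr)^j\frac{\binom mj}{\binom nj}\,\E e_j
\ \ge\ 1+\frac{\varsigma\tau^2(m-1)}{8(n-1)}-3\sum_{j\ge4}\Bigl(\tau\sqrt{\frac mn}\Bigr)^j .
\]
The right side is at least $1+(\varsigma\tau^2/16-6\tau^4)m/n$. Take $\tau$ small.\qed

\section{Proof of Lemma~\ref{lem:spread} (Spread of the Mixing Law)}\label{app:spread}

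Let $r_0=\max\{|Ax|:x\in[0,1]^{k-1}\}$.

\step{Part (i) for $\rho\le2r_0$.}
Here $w\asymp1$ on the window. Put $r=C_0R_n$. The lattice $\{(\gamma''/r,\ (\gamma'+\Theta\gamma'')/\rho):\gamma\in\Z^{k-1}\}$ has dual
\[
\{(r(l-\Theta^\top a),\ \rho a):a\in\Z^d,\ l\in\Z^s\}.
\]
Every nonzero dual vector has length at least $C_0$. This is clear if $|a|>C_0/\rho$, and otherwise follows from the definition of $R_n$. In dimension $k-1$, the covering radius of a lattice times the length of a shortest nonzero dual vector is at most $(k-1)/2$ \citep{Ban}. Hence some $x_0\in\Gamma_n$ has $|x_0''|\le kR_n$ and $|Ax_0|\le\rho/2$.

Let $\mathcal B=\{x:|x''|\le\sqrt n,\ |Ax|\le\rho/2\}$, and let $\ell\ge1$ be the number of integer points in $\mathcal B$. Adding these points to $x_0$ gives $W_n\ge c\ell$. On the other hand, taking differences shows that a translate of $\mathcal B/2$ contains at most $\ell$ points of $\Gamma_n$. The cylinder $\{|x''|\le j\sqrt n,\ |Ax|\le\rho\}$ is covered by $Cj^s$ such translates. The sum in (i) is therefore at most $C\ell\sum_{j\ge1}j^se^{-\theta(j-1)^2}$.

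\step{Part (i) for $\rho>2r_0$.}
Put $I(r)=\int_{|y|\le r}e^{-\lambda^\top y}dy$. Attach the cube $x+[0,1)^{k-1}$ to each $x\in\Gamma_n$ and integrate in the coordinates $(x'',Ax)$. The sum in (i) is at most $C_\theta n^{s/2}I(\rho+r_0)$, while
\begin{equation}\label{eq:Wlow}
W_n\ge cn^{s/2}I(\rho-r_0).
\end{equation}
The dilation from radius $\rho-r_0$ to radius $\rho+r_0$ has Jacobian at most $3^d$ and moves points by at most $2r_0$. Thus $I(\rho+r_0)\le CI(\rho-r_0)$.

\step{Part (ii).}
Since $\sigma_n\le cn$, the points counted in $W_n$ have positive counts and satisfy \eqref{eq:stirling}. Hence
\begin{equation}\label{eq:Zlow}
\sum_xM(x)w(Ax)\ge cM_0\,e^{-C\sigma_n^2/n}\,W_n>0 .
\end{equation}
With \eqref{eq:upper} and (i), this gives $\E\exp(c|x|^2/n)\le C\exp(C\sigma_n^2/n)$ for a small $c$. Jensen's inequality and $\sigma_n^2\ge n$ yield $v_n\le C\sigma_n^2$.

\step{Part (iii).}
Eventually $R_n=1$, so $\sigma_n^2/n\le C(1+\rho\eta)=o(\rho)$. By \eqref{eq:Wlow}, $W_n\ge cn^{s/2}e^{|\lambda|\rho}$. By \eqref{eq:upper}, the sum of $M(x)w(Ax)$ over $\{-\lambda^\top Ax\le3|\lambda|\rho/4\}$ is at most $CM_0n^{s/2}\rho^de^{3|\lambda|\rho/4}$. So \eqref{eq:Zlow} shows that this set has $\nu_n$-mass tending to zero. As $|Ax|\le\rho$, eventually $-\lambda^\top A\,\E x\ge|\lambda|\rho/2$.\qed

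\section{Proofs of Lemma~\ref{lem:dense} and Theorem~\ref{thm:mix}(i) (Dense Regime)}\label{app:dense}

Write $N=N_n$ and $\widehat f(t)=\int f(y)e^{2\pi\mathrm i\,t^\top y}dy$. Passing to subsequences, assume that $\rho$ and $N$ have limits in $[0,\infty]$. By \eqref{eq:R}, $\sigma_n=O_\Pc(\sqrt n)$. We use the two auxiliary lemmas of \S\,\ref{app:aux}.

\step{Step 1: Gaussian sums.}
Let $\phi(u)$ be one of the functions $1$, $u$ and $e^{\mathrm i\tau^\top u}$, with $\tau$ fixed. Put
\[
G[\phi]=\frac{|\det B|}{n^{s/2}\,\widehat w(0)}\sum_{x\in\Gamma_n}(\phi\varphi_H)(x''/\sqrt n)\,w(Ax).
\]
By Lemma~\ref{lem:spread}(i), the sum has modulus at most $CW_n$. For $\phi=1$ it is at least $ce^{-C\sigma_n^2/n}W_n$. By \eqref{eq:gauss}, replacing $\varphi_H(x''/\sqrt n)$ by $\varphi_H(0)M(x)/M_0$ changes the sum by at most $C(1+\rho)n^{-1/2}W_n$. Consequently
\begin{equation}\label{eq:replace}
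\frac{G[\phi]}{G[1]}=O_\Pc(1),\qquad
\E\phi(x''/\sqrt n)=\frac{G[\phi]}{G[1]}+O_\Pc\Bigl(\frac{1+\rho}{\sqrt n}\Bigr).
\end{equation}

\step{Step 2: the frequency lattice.}
As a function of the shift $\omega$ in (G1), $G[\phi]$ is bounded and periodic. Unfolding the sum and substituting $y=B(x'+\Theta x'')$ shows that its Fourier coefficient at $(a,l)\in\Z^d\times\Z^s$ is
\begin{equation}\label{eq:coef}
\widehat{\phi\varphi_H}(\xi)\,\frac{\widehat w(t)}{\widehat w(0)},\qquad
\xi=\sqrt n\,(l-\Theta^\top a),\quad t=B^{-\top}a .
\end{equation}
Let $S=\rho I_d$ if $\rho\le1$. If $\rho>1$, let $S$ act as $1$ along $\lambda$ and as $\sqrt\rho$ on $\lambda^\perp$. This matrix describes the part of the window where $w$ is comparable to its maximum, and $N=n^{s/2}\det S$. Put $\zeta=N^{-1/d}St$. The pairs $(\xi,\zeta)$ form a lattice $\Lc\subset\R^s\times\R^d$ of covolume $1/|\det B|$.

Let $\chi(r)=\min(r^{-d/(2s)},r^{-2d/s})$, so that $\chi(|\cdot|)^s$ is integrable on $\R^d$. For $0<\kappa<1$, let $\mathcal E_\kappa$ be the event that
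\[
|\xi|\ge\kappa\,\chi(|\zeta|)\qquad\text{for all $(a,l)$ with }a\ne0 .
\]
Applying (G2) and then (G3),
\[
\Pc(\mathcal E_\kappa^c)\le C\kappa^sn^{-s/2}\int\chi(N^{-1/d}|St|)^s\,dt\le C\kappa^s .
\]
We work on $\mathcal E_\kappa$ and let constants depend on $\kappa$. Nonzero vectors with $a=0$ have $|\xi|\ge\sqrt n$. Thus every nonzero vector of $\Lc$ satisfies
\begin{equation}\label{eq:dioph}
|\xi|\ge\kappa(1+|\zeta|)^{-2d/s}.
\end{equation}
In particular the points of $\Lc$ are uniformly separated. By Mahler's compactness theorem \citep{Cassels}, lattices with uniformly separated points and bounded covolume form a relatively compact family, so the covering radius of $\Lc$ is bounded.

\step{Step 3: upper bound.}
Let $c_\phi(\xi,\zeta)$ be the Fourier coefficients of $N^{(d+1)/(2d)}(G[\phi]-\int\phi\varphi_H)$. We claim that
\begin{equation}\label{eq:envelope}
|c_\phi(\xi,\zeta)|\le Ce^{-c|\xi|^2}(1+|\zeta|)^{-(d+1)/2}.
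\end{equation}
For $a\ne0$, \eqref{eq:coef} and Lemma~\ref{lem:bessel} give the bound $Ce^{-c|\xi|^2}|\zeta|^{-(d+1)/2}$. If $|\zeta|\le1$, then $|\zeta|^{-1}\le(|\xi|/\kappa)^{2s/d}$ on $\mathcal E_\kappa$, and the Gaussian factor absorbs this power. If $a=0$ and $l\ne0$, then $|\xi|\ge\sqrt n$ and the Gaussian factor absorbs the power of $N$. The zero coefficient vanishes. This proves \eqref{eq:envelope}.

By separation, $\sum_\Lc|c_\phi|^2\le C$. Parseval's identity and Chebyshev's inequality in $\omega$ give, since $\kappa$ is arbitrary,
\begin{equation}\label{eq:Gup}
G[\phi]=\int\phi\varphi_H+O_\Pc(N^{-(d+1)/(2d)}).
\end{equation}

\step{Step 4: one large coefficient.}
Take $\phi(u)=u$. Then $\int\phi\varphi_H=0$, and $|\widehat{\phi\varphi_H}(\xi)|$ is bounded below when $c\le|\xi|\le C$. We find, with probability arbitrarily close to one, a vector of $\Lc$ with
\begin{equation}\label{eq:big}
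c\le|\xi|\le C,\qquad |\widehat w(t)|\ge cN^{-(d+1)/(2d)}\,\widehat w(0).
\end{equation}
The notation $J$, $z$, $X$ and $t_\perp$ is that of Lemma~\ref{lem:bessel}.

Suppose first that $\rho$ is bounded. Minkowski's theorem gives $(a,l)$, depending only on $\Theta$ and $n$, with $0<|a|\le Cn^{s/(2d)}$ and $|\xi|\le C$. Then $|\zeta|\asymp|a|n^{-s/(2d)}\le C$, and on $\mathcal E_\kappa$ both $|\xi|$ and $|\zeta|$ are bounded below. So $|t|\to\infty$ and $\rho|a|\asymp N^{1/d}\ge c$. Given any $\Theta$ with $\rho|a|\ge c$, the variable $|t|/|a|$ has a bounded density and bounded range, by (G3). Since $J$ has $O(L)$ zeros in $[-L,L]$, the number $2\pi\rho|t|$ lies within $2\epsilon$ of a zero with probability at most $C\epsilon$. Otherwise $\rho z$ is at distance at least $\epsilon$ from the zeros, because $\operatorname{Re}(\rho z)=2\pi\rho|t|+o(1)$. The lower bound in \eqref{eq:ratio} then gives \eqref{eq:big}.

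Suppose next that $\rho\to\infty$. As the covering radius is bounded, $\Lc$ has a vector of bounded length for which the component of $\zeta$ along $\lambda$ is at least one. By \eqref{eq:dioph}, $|\xi|\ge c$. Moreover $|t|\asymp N^{1/d}$ and $\rho|t_\perp|^2\le C|t|^2$, so $X\le C$. Thus $|\operatorname{Im}(\rho z)|=\rho|\lambda|-X\to\infty$, and $\rho z$ is far from the zeros, which are real. Again \eqref{eq:ratio} gives \eqref{eq:big}.

\step{Step 5: assembly.}
Conditions \eqref{eq:dioph}, \eqref{eq:envelope} and \eqref{eq:big} do not involve $\omega$, and they are the hypotheses of Lemma~\ref{lem:anti} for the coefficients $c_u$. That lemma and \eqref{eq:Gup} yield $|G[u]|\asymp_\Pc N^{-(d+1)/(2d)}$. Put $D_n=N^{(d+1)/(2d)}|G[u]|/G[1]$. By \eqref{eq:Gup}, $G[1]=O_\Pc(1)$, so $1/D_n=O_\Pc(1)$. Also $D_n=O_\Pc(1)$: use $G[1]=1+o_\Pc(1)$ if $N\to\infty$, and the first part of \eqref{eq:replace} if $N$ is bounded. The second part of \eqref{eq:replace} now proves Lemma~\ref{lem:dense}.

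If $N\to\infty$, then \eqref{eq:replace} and \eqref{eq:Gup} with $\phi(u)=e^{\mathrm i\tau^\top u}$ show that the characteristic function of $x''/\sqrt n$ converges in probability to that of $\mathcal N(0,H^{-1})$. By Step~1 and $G[1]=1+o_\Pc(1)$, the normalizing constant in \eqref{eq:nu} is
\[
\{1+o_\Pc(1)\}\,\frac{M_0\,n^{s/2}\int w}{\varphi_H(0)\,|\det B|}.
\]
Together with \eqref{eq:gauss}, this gives the local formula in Theorem~\ref{thm:mix}(i).\qed

\section{Proof of Lemma~\ref{lem:sparse} (Sparse Regime)}

Put $r=\rho^{-d/s}=\sqrt n\,N_n^{-1/s}$ and $u=x''/r$. The hypotheses say that $r/\sqrt n\to\infty$ and $r=o(n)$; in particular $\rho\to0$. By \eqref{eq:R} and Lemma~\ref{lem:spread}, $\E|x|^2=O_\Pc(r^2)$. Given $\varepsilon>0$, choose $L$ so that $\nu_n(|u|\le L)\ge1-\varepsilon$ with probability at least $1-\varepsilon$. By (G1), there are $O_\Pc(1)$ feasible points with $|u|\le L$, and one with $|u|\le\theta$ exists with probability at most $C\theta^s+o(1)$.

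Call two distinct feasible points with $|u|\le L$ \emph{tied} if their values of $u^\top Hu$ differ by at most $\theta$. Their difference $\gamma\in\Z^{k-1}$ satisfies $|A\gamma|\le2\rho$. As $\rho\to0$, it follows that $0<|\gamma''|\le2Lr$, that $\gamma''$ determines $\gamma'$, and that $\dist(\Theta\gamma'',\Z^d)\le C\rho$. For given $\gamma''$, the last event has probability at most $C\rho^d=Cr^{-s}$, by (G2). For given $\gamma$, a tie confines $u$ to a slab of width $C\theta r/|\gamma''|$ within the ball of radius $L$. By (G1), the mean number of tied pairs is therefore at most
\[
C_Lr^{-s}\sum_{0<|\gamma''|\le2Lr}\min(1,\theta r/|\gamma''|)
\le C_Lr^{-s}\sum_{0<|\gamma''|\le2Lr}(\theta r/|\gamma''|)^{1/2}\le C_L\theta^{1/2}.
\]

For feasible points with $|u|\le L$, \eqref{eq:stirling} gives
\[
\log\{M(x)w(Ax)/M_0\}=-\frac{r^2}{2n}\{u^\top Hu+o(1)\}.
\]
In the absence of ties, the point with the least $u^\top Hu$ outweighs each of the other $O_\Pc(1)$ points by a factor at least $\exp\{\theta r^2/(4n)\}\to\infty$. Letting $\theta$ and then $\varepsilon$ decrease to zero shows that the mode $\bar x$ of $\nu_n$ satisfies $\nu_n(\bar x)\to1$ in probability and $|\bar x|\asymp_\Pc r$. Finally,
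\[
|\E x-\nu_n(\bar x)\,\bar x|\le\bigl[\E|x|^2\,\{1-\nu_n(\bar x)\}\bigr]^{1/2}=o_\Pc(r),
\]
so $b_n\asymp_\Pc r$.\qed

\section{Auxiliary Results}\label{app:aux}

Let $J(z)=\int_{|y|\le1}e^{\mathrm izy_1}dy=(2\pi/z)^{d/2}J_{d/2}(z)$, where $J_{d/2}$ is the Bessel function. We use the following classical facts \citep[\S\S\,7.21 and 15.25]{Watson}. The function $J$ is even and entire. Its zeros are real and nonzero, and $O(L)$ of them lie in $[-L,L]$. By Hankel's expansion,
\begin{equation}\label{eq:hankel}
|J(z)|\le C(1+|z|)^{-(d+1)/2}e^{|\operatorname{Im}z|},
\end{equation}
and the reverse inequality holds, with a constant $c_\epsilon$, at distance at least $\epsilon$ from the zeros.

\begin{lemma}[Transform of the tilted window]\label{lem:bessel}
Let $|\lambda|\asymp1$ and $|t|\ge c$, and let $t_\perp$ be the component of $t$ orthogonal to $\lambda$. Define $z$ by $z^2=(2\pi t+\mathrm i\lambda)^\top(2\pi t+\mathrm i\lambda)$ and $\operatorname{Re}z\ge0$, and put $X=\rho(|\lambda|-|\operatorname{Im}z|)$. Then $\operatorname{Re}z=2\pi|t|+O(1/|t|)$, $X\asymp\rho|t_\perp|^2/|t|^2$, and
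\begin{equation}\label{eq:ratio}
\frac{|\widehat w(t)|}{\widehat w(0)}\le C\Bigl(\frac{1+\rho|\lambda|}{1+\rho|z|}\Bigr)^{(d+1)/2}e^{-X}.
\end{equation}
The reverse inequality holds, with a constant $c_\epsilon$, if $\rho z$ is at distance at least $\epsilon$ from the zeros of $J$. With $S$ as in \S\,\ref{app:dense}, $|\widehat w(t)|\le C\,\widehat w(0)\,|St|^{-(d+1)/2}$.
\end{lemma}

\begin{proof}
Rotation invariance and analytic continuation give $\widehat w(t)=\rho^dJ(\rho z)$ and $\widehat w(0)=\rho^dJ(\mathrm i\rho|\lambda|)$. So \eqref{eq:ratio} and its reverse follow from \eqref{eq:hankel} and its reverse.

Put $\tau=2\pi t$. The real part of $z^2$ shows that $|\tau|^2-(\operatorname{Re}z)^2$ and $|\lambda|^2-(\operatorname{Im}z)^2$ have a common value $g$. Since $|z|^2\le|\tau|^2+|\lambda|^2$, we have $0\le g\le\min(|\tau|^2,|\lambda|^2)$. The imaginary part gives $(|\tau|^2-g)(|\lambda|^2-g)=(\tau^\top\lambda)^2$, that is,
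\[
g\,(|\tau|^2+|\lambda|^2-g)=|\lambda|^2|\tau_\perp|^2 .
\]
Hence $g\asymp|t_\perp|^2/|t|^2$, which gives the estimates for $\operatorname{Re}z$ and $X$.

If $\pi|t|\ge|\lambda|$, then $|z|\ge\pi|t|$. Otherwise $(1+\rho|z|)(1+X)\ge\rho|\lambda|\ge\pi\rho|t|$. In either case \eqref{eq:ratio} is at most $C\{(1+\rho)/(\rho|t|)\}^{(d+1)/2}e^{-X/2}$. For $\rho\le1$ this proves the last claim. For $\rho>1$, use $|St|^2\le|t|^2+\rho|t_\perp|^2\le C|t|^2(1+X)$.
\end{proof}

One large Fourier coefficient makes a function large on part of the torus. The next lemma shows that the functions arising here are bounded below on almost all of it.

\begin{lemma}[Small values of lattice Fourier series]\label{lem:anti}
Fix $\kappa>0$. Consider lattices $\Lc\subset\R^s\times\R^d$ of covolume at most $1/\kappa$ whose nonzero vectors satisfy \eqref{eq:dioph}, and coefficients $c:\Lc\to\mathbb C^s$ with
\[
|c(\xi,\zeta)|\le\kappa^{-1}e^{-\kappa|\xi|^2}(1+|\zeta|)^{-(d+1)/2},\qquad \sum_\Lc|c|^2\ge\kappa .
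\]
Let $F(v)=\sum_{\ell\in\Lc}c(\ell)e^{2\pi\mathrm i\,\ell^\top v}$, an $L^2$ function on the torus $\R^{k-1}/\Lc^*$, where $\Lc^*$ is the dual lattice. Then the Haar probability of $\{|F|\le\theta\}$ tends to zero as $\theta\downarrow0$, uniformly over all such $(\Lc,c)$.
\end{lemma}

\begin{proof}
Suppose not. Then there are $(\Lc_j,c_j)$ for which $\{|F_j|\le1/j\}$ has probability at least some $\varepsilon>0$. By Mahler's theorem, along a subsequence the $\Lc_j$ have bases converging to a basis of a lattice $\Lc$, which again satisfies \eqref{eq:dioph}. Use these bases to index the coefficients by $\Z^{k-1}$ and to identify the tori. Along a further subsequence every coefficient converges. By separation and the envelope, $\sum_{|\ell|>L}|c_j(\ell)|^2\le C/L$. Hence $F_j\to F$ in $L^2$, where $F\ne0$ has coefficients within the same envelope, and $\{F=0\}$ has probability at least $\varepsilon$.

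Let $\R^s$ act on the limiting torus by $v\mapsto v+(u,0)$. The action is ergodic, because every nonzero frequency has $\xi\ne0$. Let $\widetilde F\in L^2$ have coefficients $c(\xi,\zeta)e^{\kappa|\xi|^2/2}$, and let $\psi$ be the Gaussian density with $\widehat\psi(\xi)=e^{-\kappa|\xi|^2/2}$. By Fubini's theorem, the invariant set on which $\int|\widetilde F\{v+(u,0)\}|(1+|u|)^{-s-1}du<\infty$ has probability one. On this set we may take
\[
F(v)=\int\psi(u)\,\widetilde F\{v+(u,0)\}\,du,
\]
and then $u\mapsto F\{v+(u,0)\}$ is real analytic.

The set of $v$ for which this analytic function vanishes identically is invariant. As $F\ne0$, it has probability zero by ergodicity. For every other $v$, the zeros form a Lebesgue-null set of $u$. By Fubini's theorem and translation invariance, $\{F=0\}$ has probability zero, a contradiction.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Banaszczyk(1993)]{Ban} Banaszczyk, W. (1993). New bounds in some transference theorems in the geometry of numbers. \emph{Math. Ann.} 296, 625--635.

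\bibitem[Bobkov(2018)]{Bobkov} Bobkov, S. G. (2018). Central limit theorem and Diophantine approximations. \emph{J. Theoret. Probab.} 31, 2390--2411.

\bibitem[Breuillard(2005)]{Breuillard} Breuillard, E. (2005). Distributions diophantiennes et th\'eor\`eme limite local sur $\R^d$. \emph{Probab. Theory Related Fields} 132, 39--73.

\bibitem[Cassels(1959)]{Cassels} Cassels, J. W. S. (1959). \emph{An Introduction to the Geometry of Numbers}. Springer.

\bibitem[Cattiaux and Gozlan(2007)]{CG} Cattiaux, P. and Gozlan, N. (2007). Deviations bounds and conditional principles for thin sets. \emph{Stochastic Process. Appl.} 117, 221--250.

\bibitem[Csisz\'ar(1984)]{Csiszar} Csisz\'ar, I. (1984). Sanov property, generalized $I$-projection and a conditional limit theorem. \emph{Ann. Probab.} 12, 768--793.

\bibitem[Dembo and Zeitouni(1996)]{DZ} Dembo, A. and Zeitouni, O. (1996). Refinements of the Gibbs conditioning principle. \emph{Probab. Theory Related Fields} 104, 1--14.

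\bibitem[Diaconis and Freedman(1980)]{DF80} Diaconis, P. and Freedman, D. (1980). Finite exchangeable sequences. \emph{Ann. Probab.} 8, 745--764.

\bibitem[Diaconis and Freedman(1988)]{DF88} Diaconis, P. and Freedman, D. (1988). Conditional limit theorems for exponential families and finite versions of de Finetti's theorem. \emph{J. Theoret. Probab.} 1, 381--410.

\bibitem[Dolgopyat and Fayad(2014)]{DFayad} Dolgopyat, D. and Fayad, B. (2014). Deviations of ergodic sums for toral translations I. Convex bodies. \emph{Geom. Funct. Anal.} 24, 85--115.

\bibitem[Dolgopyat and Fernando(2023)]{DFernando} Dolgopyat, D. and Fernando, K. (2023). An error term in the central limit theorem for sums of discrete random variables. \emph{Int. Math. Res. Not.}

\bibitem[Han and Niles-Weed(2024)]{HNW} Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

\bibitem[Liu and Hayashi(2026)]{LH} Liu, G. and Hayashi, M. (2026). Conditional limit theorems for quantum samples under highest-weight tomography. arXiv:2612.48249.

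\bibitem[Polson and Zantedeschi(2025a)]{PZa} Polson, N. G. and Zantedeschi, D. (2025a). Bayesian prediction under moment conditioning. arXiv:2510.20742.

\bibitem[Polson and Zantedeschi(2025b)]{PZb} Polson, N. G. and Zantedeschi, D. (2025b). De Finetti + Sanov = Bayes: exchangeable prediction under moment constraints. arXiv:2509.13283.

\bibitem[van Campenhout and Cover(1981)]{VCC} van Campenhout, J. M. and Cover, T. M. (1981). Maximum entropy and conditional probability. \emph{IEEE Trans. Inform. Theory} 27, 483--489.

\bibitem[Watson(1944)]{Watson} Watson, G. N. (1944). \emph{A Treatise on the Theory of Bessel Functions}, 2nd ed. Cambridge University Press.

\end{thebibliography}

\end{document}
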